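\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Cantelli's Inequality Based on Sample Statistics:\\ Sharp Bounds for Large Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chance constraints are often enforced through the sample mean and sample standard deviation of disturbance data. Priore and Oishi bounded the probability that a new observation exceeds the mean of $N$ samples by $\lambda$ sample standard deviations. For fixed $\lambda$, their bound exceeds Cantelli's value $q=1/(1+\lambda^2)$ by a term of order $N^{-1/2}$, and the best bound for exchangeable data is $q+O(1/N)$. We show that for independent, identically distributed data with $V=Nq(1-q)\ge100$, the probability is at most $q-(\sqrt{\ln V}-2)\sqrt V/N$, which is less than $q$. No moments are assumed. We then determine the worst case when $\lambda$ is bounded away from zero and $s=Nq$ is sufficiently large. For integer $s$, it is given exactly by a binomial formula and is attained only by two-point distributions. For other $s$, an interpolated formula gives it to within $O(N^{-1}\sqrt{\ln s/s})$. In this range, the explicit bound is optimal apart from the constant $2$.
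\end{abstract}

\section{Introduction}

Cantelli's inequality \cite{BLM} says that a random variable exceeds its mean by $\lambda$ standard deviations with probability at most $q=1/(1+\lambda^2)$. It turns a chance constraint into a deterministic constraint on two moments. When the disturbance is known only through data, these moments must be estimated. The resulting optimization problem does not grow with the number of samples, as it does in the scenario approach \cite{CC}. However, one must know how estimation changes the probability of violation.

Priore and Oishi \cite[Thm.~1]{PO} gave a distribution-free answer. If $\hat\mu$ and $\hat\sigma$ are the mean and standard deviation of $N$ independent samples, and $\hat\sigma>0$ almost surely, then a new observation $X_0$ satisfies
\begin{equation}\label{eq:PO}
\P(X_0-\hat\mu\ge\lambda\hat\sigma)\le\frac{(\sqrt{N+1}+\lambda)^2}{\lambda^2N+(\sqrt{N+1}+\lambda)^2}.
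\end{equation}
Inequalities of this type go back to the two-sided bound of Saw, Yang, and Mo \cite{SYM}, which was extended to vectors in \cite{SVG}. Troffaes and Basu \cite{TB} proved a one-sided version for bounded variables. All of these results use only exchangeability. The counting argument of \cite{SYM}, applied to one tail, replaces the right side of \eqref{eq:PO} by the smaller number
\begin{equation}\label{eq:exch}
\frac{\lfloor Nq\rfloor+1}{N+1}.
\end{equation}
We regard \eqref{eq:exch} as known. It lies within $1/N$ of $q$, and it is optimal for exchangeable data.

Independence can give more than exchangeability. Bellec and Fritz \cite{BF} studied the largest probability of a linear inequality between independent, identically distributed (i.i.d.) variables. Zaytsev and Bellec \cite{ZB} solved several cases with three or four variables by comparing subsamples that share some of their points. Vovk \cite{Vovk} used independence to improve conformal predictors. At integer arguments, the function $\beta$ in Theorem~\ref{thm:sharp} below is his p-value for binary scores. To our knowledge, the i.i.d.\ worst case of the probability in \eqref{eq:PO}, over all real distributions, has not been determined.

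Our principal contribution is a \emph{solution of this worst-case problem for large samples}. Theorem~\ref{thm:explicit} gives a closed-form bound that is smaller than \eqref{eq:PO}, \eqref{eq:exch}, and $q$ whenever $Nq(1-q)\ge100$. Theorem~\ref{thm:sharp} applies when $\lambda$ is bounded away from zero and $Nq$ is large. It gives the optimal bound exactly for integer $Nq$, and up to $o(1/N)$ as $Nq\to\infty$ otherwise. The proofs exploit the fact that equality in \eqref{eq:exch} requires a prescribed number of large observations, whereas in an independent sample that number fluctuates.

Section~\ref{sec:prelim} fixes notation and poses the problem. Section~\ref{sec:methods} states the bounds and applies them to polytopic chance constraints. Section~\ref{sec:results} compares numerical values, and Section~\ref{sec:conc} lists open questions. The Appendix proves the theorems.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

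\subsection{Mathematical Preliminaries}

For an integer $N\ge2$ and a real $\lambda>0$, we write
\begin{equation}
q=\frac1{1+\lambda^2},\quad s=Nq,\quad V=Nq(1-q),\quad n=N+1,\quad t=s+1,\quad r=n-t .
\end{equation}
Let $b_i(p)=\binom Nip^i(1-p)^{N-i}$. Let $F_p$ be the function on $[0,N]$ that equals $\sum_{l\le i}b_l(p)$ at each integer $i$ and is linear between consecutive integers. Define
\begin{equation}
\beta(y)=\max_{0\le p\le1}pF_p(y).
\end{equation}
The standard normal distribution function is $\Phi$, and $x_+=\max(x,0)$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. Every real random variable has the law of $Q(U)$, where $Q$ is nonincreasing and $U$ is uniform on $(0,1)$.

\subsection{Problem Formulation}

\begin{assm}\label{assm}
The new observation $X_0$ and the samples $X_1,\dots,X_N$ are i.i.d.\ real random variables.
\end{assm}

Put $\hat\mu=\frac1N\sum_{l=1}^NX_l$ and $\hat\sigma^2=\frac1N\sum_{l=1}^N(X_l-\hat\mu)^2$, and let
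\begin{equation}
\cE=\{X_0-\hat\mu\ge\lambda\hat\sigma,\ X_0>\hat\mu\}.
\end{equation}
The second condition excludes only the case in which all $n$ observations are equal. Under the hypothesis of \cite{PO}, $\P(\cE)$ is the probability in \eqref{eq:PO}. We do not need that hypothesis. Squaring shows that $\cE$ is equivalent to
\begin{equation}\label{eq:selfnorm}
\sum_{l}(X_0-X_l)\ge\Big(r\sum_{l}(X_0-X_l)^2\Big)^{1/2}>0 .
\end{equation}
For data with two possible values, \eqref{eq:selfnorm} holds exactly when $X_0$ takes the upper value and at most $s$ samples do. Thus a two-point distribution with upper mass $p$ has $\P(\cE)=pF_p(\lfloor s\rfloor)$.

\begin{prob}
Under Assumption~\ref{assm}, find the supremum $P^*(N,\lambda)$ of $\P(\cE)$ over all distributions.
\end{prob}

\section{Methods}\label{sec:methods}

We first record the counting argument in the form we need, and then state what independence adds to it.

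\subsection{Sample Bounds From Exchangeability}

\begin{defn}[Exceedance]
An entry of a list of $n$ real numbers is an exceedance if $\cE$ holds with that entry as the new observation and the other entries as the samples. We denote the number of exceedances by $\nu$.
\end{defn}

\begin{lem}\label{lem:count}
A constant list has $\nu=0$. Let $(x_l)$ be a nonconstant list with mean $\bar x$ and standard deviation $\bar\sigma$, computed with divisor $n$. Its exceedances are the entries at or above the threshold $\tau=\bar x+\sqrt{r/t}\,\bar\sigma$, and
\begin{equation}\label{eq:tau}
\sum_l(\tau-x_l)=\Big(r\sum_l(\tau-x_l)^2\Big)^{1/2}.
\end{equation}
Moreover, some increasing affine map takes $\tau$ to $1$ and the entries to numbers $y_l$ with
\begin{equation}\label{eq:deficit}
t-\nu=\sum_{y_l\ge1}(y_l^2-1)+\sum_{y_l<1}y_l^2 .
\end{equation}
In particular, $\nu\le t$.
\end{lem}

\begin{IEEEproof}
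For real $x$, we have $\sum_l(x-x_l)=n(x-\bar x)$ and $\sum_l(x-x_l)^2=n((x-\bar x)^2+\bar\sigma^2)$. These identities and \eqref{eq:selfnorm} give the threshold and \eqref{eq:tau}. Map $\bar x-\sqrt{t/r}\,\bar\sigma$ to $0$ and $\tau$ to $1$. The $y_l$ have mean $t/n$ and variance $tr/n^2$. Hence $\sum_ly_l^2=t$, which is \eqref{eq:deficit}.
\end{IEEEproof}

If an event $\mathcal H$ is invariant under permutations of $X_0,\dots,X_N$, it follows that
\begin{equation}\label{eq:sym}
\P(\cE\cap\mathcal H)=\frac1n\E[\nu\mathbf 1_{\mathcal H}]\le\frac{\lfloor t\rfloor}n\P(\mathcal H).
\end{equation}
This proves \eqref{eq:exch}. A random permutation of $\lfloor t\rfloor$ ones and $n-\lfloor t\rfloor$ zeros is exchangeable and attains it.

\subsection{Sample Bounds From Independence}

The following theorems are proved in Appendices~\ref{app:explicit} and~\ref{app:sharp}.

\begin{thm}\label{thm:explicit}
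For every $N$ and $\lambda>0$ with $V\ge100$,
\begin{equation}\label{eq:explicit}
P^*(N,\lambda)\le\frac1{1+\lambda^2}-\big(\sqrt{\ln V}-2\big)\frac{\sqrt V}{N}.
\end{equation}
\end{thm}

The subtracted term exceeds $1.4/N$. Hence \eqref{eq:explicit} is strictly smaller than both \eqref{eq:exch} and Cantelli's bound for known moments.

\begin{thm}\label{thm:sharp}
For each $\lambda_0>0$ there are constants $s_0$ and $C$ such that the following hold whenever $\lambda\ge\lambda_0$ and $s\ge s_0$.
\begin{enumerate}
\item[(a)] If $s$ is an integer, then
\begin{equation}\label{eq:exact}
P^*(N,\lambda)=\beta(s)=\max_{0\le p\le1}\sum_{i=0}^s\binom Nip^{i+1}(1-p)^{N-i}.
\end{equation}
The distributions attaining $P^*$ are exactly the two-point distributions whose upper mass attains this maximum.
\item[(b)] Whether or not $s$ is an integer,
\begin{equation}\label{eq:sharp}
\beta(s)-\frac CN\sqrt{\frac{\ln s}{s}}\le P^*(N,\lambda)\le\beta(s)+\frac C{Ns}.
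\end{equation}
\item[(c)] We have $\big|P^*(N,\lambda)-q+\sqrt{V\ln V}/N\big|\le C\sqrt V/N$.
\end{enumerate}
Parts (b) and (c) also hold for the supremum over continuous distributions.
\end{thm}

Continuous distributions have $\hat\sigma>0$ almost surely, so (b) and (c) also describe the optimal form of \eqref{eq:PO} under its original hypothesis. For fixed $\lambda$, the optimal correction to Cantelli's bound is negative and is asymptotic to $-\sqrt{q(1-q)\ln N/N}$.

Some condition on the sample size is needed for $P^*\le q$. If $X_l=e^{aU_l}$ with $U_l$ uniform, the largest observation is an exceedance with probability tending to one as $a\to\infty$. Thus $P^*\ge1/n$, which exceeds $q$ when $\lambda^2>N$.

\subsection{Polytopic Target Set Constraints}

Consider a linear system with additive disturbances and an open-loop input $\vec U$, as in \cite{PO}. Polytopic target sets lead to finitely many constraints
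\begin{equation}\label{eq:poly}
g_j(\vec U)+\vec c_j^{\top}\vec W\le h_j,\qquad j=1,\dots,J,
\end{equation}
where $g_j$ is affine and $\vec W$ is the concatenated disturbance. Let $\hat\mu_j$ and $\hat\sigma_j$ be the sample statistics of $\vec c_j^{\top}\vec W$, computed from $N$ independent copies of $\vec W$. Theorem~\ref{thm:explicit} lets us use the multipliers that Cantelli's inequality prescribes for known moments.

\begin{lem}
Before sampling, fix risks $\omega_j\in(0,1)$ with $\sum_j\omega_j\le\alpha$ and $N\omega_j(1-\omega_j)\ge100$. Let $\vec U$ be any measurable function of the samples. The probability that $\vec U$ satisfies
\begin{equation}\label{eq:reform}
g_j(\vec U)+\hat\mu_j+\hat\sigma_j\sqrt{1/\omega_j-1}\le h_j,\qquad j=1,\dots,J,
\end{equation}
while \eqref{eq:poly} fails is less than $\alpha$.
\end{lem}

\begin{IEEEproof}
If \eqref{eq:reform} holds and constraint $j$ fails, then $\vec c_j^{\top}\vec W>\hat\mu_j+\hat\sigma_j\sqrt{1/\omega_j-1}$. This event does not involve $\vec U$, and its probability is less than $\omega_j$ by Theorem~\ref{thm:explicit}. Now sum over $j$.
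\end{IEEEproof}

As in \eqref{eq:PO}, the probability is taken jointly over the samples and the new disturbance. It is not conditional on the observed samples.

\section{Results}\label{sec:results}

Table~\ref{tab} evaluates the closed-form bounds. In each row, \eqref{eq:PO} and \eqref{eq:exch} exceed the value for known moments, and \eqref{eq:explicit} lies below it. We omit Theorem~\ref{thm:sharp} because we have not computed $s_0$.

\begin{table}[h]
\caption{Upper Bounds on the Violation Probability, Rounded to Five Decimals}
\label{tab}
\centering
\begin{tabular}{rccccc}
\hline\hline
$N$ & $\lambda$ & Priore--Oishi \eqref{eq:PO} & Exchangeable \eqref{eq:exch} & Known moments & Theorem~\ref{thm:explicit}\\ \hline
$5{,}000$ & 3 & 0.10775 & 0.10018 & 0.10000 & 0.09800\\
$10{,}000$ & 7 & 0.02283 & 0.02010 & 0.02000 & 0.01958\\
$100{,}000$ & 7 & 0.02088 & 0.02001 & 0.02000 & 0.01967\\ \hline
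\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conc}

For i.i.d.\ data with $V\ge100$, Cantelli's inequality remains valid, with an explicit margin, when sample statistics replace the true moments. For $\lambda$ bounded away from zero and large $s$, we found the optimal bound exactly at integer $s$ and up to $o(1/N)$ elsewhere. It remains to find the exact value at noninteger $s$, the smallest admissible $s_0$, and how far the condition $V\ge100$ can be relaxed.

\appendices

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

Put $V_*=tr/n$. Then $V\le V_*<\min(t,r)$ and $1/V_*=1/t+1/r$. The first lemma is deterministic. It shows that if a list has more exceedances than large entries, then replacing small entries by large ones destroys many exceedances.

\begin{lem}\label{lem:replace}
Let $A_1,\dots,A_n$ and $B_1,\dots,B_n$ be real numbers with $\min_lA_l\ge\max_lB_l$. Let $\nu_i$ be the number of exceedances in $L_i=(A_1,\dots,A_i,B_1,\dots,B_{n-i})$. For integers $0\le i<t<i'\le n$,
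\begin{equation}\label{eq:replace}
\nu_i-i\le\frac{(t-i)^2}{V_*}+(i'-\nu_{i'})\left[\frac{(t-i)^2}{4t(i'-t)}+\frac{t-i}{V_*}\right].
\end{equation}
\end{lem}

\begin{IEEEproof}
Write
\[
u=t-i,\quad u'=i'-t,\quad g=\nu_i-i,\quad d=t-\nu_i,\quad \ell=i'-\nu_{i'}.
\]
Then $g+d=u$, and Lemma~\ref{lem:count} gives $d\ge0$ and $\ell\ge u'>0$. We may assume $g>0$. It suffices to prove
\begin{equation}\label{eq:key}
\ell d\ge u't\Big(1-\frac{u+\ell}{V_*}\Big).
\end{equation}
Indeed, \eqref{eq:key} says that $1\le u/V_*+\ell\,(d/(u't)+1/V_*)$. Multiplying by $g$ and using $g\le u$ and $gd\le u^2/4$ gives \eqref{eq:replace}.

To prove \eqref{eq:key}, we may assume $u+\ell<V_*$. Then $i-\ell>0$ and $r-u-u'>0$. Both lists have exceedances, so neither is constant. Translate so that $L_i$ has threshold $0$, and let $\tau'$ be the threshold of $L_{i'}$.

Since $\nu_i>i$, some $B_l$ is nonnegative, and so every $A_l$ is nonnegative. Since $\ell>0$, one of $A_1,\dots,A_{i'}$ lies below $\tau'$. Hence $\tau'>0$, every $B_l$ lies below $\tau'$, and exactly $\ell$ of $A_1,\dots,A_{i'}$ lie below $\tau'$. Consequently,
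\begin{equation}\label{eq:k1}
\rho:=\sum_{l\le i}A_l\ge(i-\ell)\tau'>0 .
\end{equation}

The lists share $B_1,\dots,B_R$, where $R=r-u'$. Put $\Sigma=-\sum_{l\le R}B_l$. Apply \eqref{eq:tau} to $L_{i'}$, and apply the Cauchy--Schwarz inequality to these $R$ entries. This gives
\[
\ell\tau'+R\tau'+\Sigma\ge\sqrt{r/R}\,(R\tau'+\Sigma).
\]
Since $R\tau'+\Sigma>0$ and $\sqrt{r/R}\ge1+u'/(2r)$, we obtain
\begin{equation}\label{eq:k2}
\ell\tau'\ge\frac{u'}{2r}\Sigma .
\end{equation}

The list $L_i=(x_l)$ has exactly $r+d$ negative entries. Let $R_-$ of them be shared. Then $R_-\ge R-g$, so $R_--d\ge r-u-u'>0$. Let $\Sigma_1$ and $\Sigma_2$ be the sums of the absolute values of the shared and unshared negative entries, respectively. Note that $\Sigma_1\ge\Sigma$. Give the shared negative entries weight $\kappa=\sqrt{1-d/R_-}$ and the unshared ones weight $1$. The squared weights sum to $r$, so \eqref{eq:tau} and the Cauchy--Schwarz inequality give
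\[
\Sigma+\Sigma_2-\rho\ge-\sum_lx_l=\Big(r\sum_lx_l^2\Big)^{1/2}\ge\kappa\Sigma_1+\Sigma_2\ge\kappa\Sigma+\Sigma_2 .
\]
Thus $\rho\le(1-\kappa)\Sigma$, and in particular $\Sigma>0$. Since $1-\kappa\le d/(2(R_--d))$,
\begin{equation}\label{eq:k3}
\rho\le\frac{d\,\Sigma}{2(r-u-u')} .
\end{equation}
Combining \eqref{eq:k1}--\eqref{eq:k3} and using $u'\le\ell$ yields
\[
\ell d\ge u'\Big(1-\frac{u+u'}r\Big)(i-\ell)\ge u't\Big(1-\frac{u+\ell}r\Big)\Big(1-\frac{u+\ell}t\Big),
\]
which implies \eqref{eq:key}.
\end{IEEEproof}

Averaging this inequality gives a bound that holds for all $N$ and $\lambda$.

\begin{lem}\label{lem:crit}
Let $K$ be binomial with parameters $n$ and $v\in(0,1)$, and put $D=(t-K)_+$. Suppose that some integer $m$ with $t<m\le n$ satisfies
\begin{equation}\label{eq:crit}
\Psi:=\frac{\E D^2}{4t(m-t)}+\frac{\E D}{V_*}\le\P(K\ge m).
\end{equation}
Then $nP^*(N,\lambda)\le nv+\E D^2/V_*$.
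\end{lem}

\begin{IEEEproof}
Write the observations as $Q(U_l)$. Let the $A_l$ and $B_l$ be independent, with the laws of $Q(U)$ given $U\le v$ and given $U>v$, respectively. Conditioning on the number of $U_l$ that are at most $v$ gives
\[
n\P(\cE)-nv=\sum_i\P(K=i)\,\E[\nu_i-i].
\]
Let $\ell_*=\min_{m\le i'\le n}\E[i'-\nu_{i'}]\ge0$. By Lemma~\ref{lem:replace}, applied with the minimizing $i'$, the terms with $i<t$ contribute at most $\E D^2/V_*+\ell_*\Psi$. The terms with $t\le i<m$ are nonpositive. The remaining terms contribute at most $-\ell_*\P(K\ge m)$.
\end{IEEEproof}

We use two published estimates. Let $H(x,v)=x\ln\frac xv+(1-x)\ln\frac{1-x}{1-v}$. Zubkov and Serov \cite{ZS}, following Alfers and Dinges, proved that $\P(K\ge m)\ge1-\Phi\big(\sqrt{2nH(m/n,v)}\big)$ for integers $m$ with $nv\le m<n$. Birnbaum \cite{Birn} proved that $1-\Phi(x)\ge\sqrt{2/\pi}\,e^{-x^2/2}/(x+\sqrt{x^2+4})$ for $x\ge0$.

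\begin{IEEEproof}[Proof of Theorem~\ref{thm:explicit}]
Put $L=\sqrt{\ln V_*}$, $z=L-1.77$, and $h=V_*^{-1/2}=e^{-L^2/2}$. Then $z\ge0.375$ and $h\le0.1$. Since $he^{2z}$ decreases in $L$ for $L\ge2$, its value at $V_*=100$ gives $h\le0.213e^{-2z}$. It follows that
\begin{equation}\label{eq:num}
hz\le0.04,\qquad hz^2\le0.029,\qquad h(2.04+z^2)\le0.22 .
\end{equation}
Choose $nv=t-z\sqrt{V_*}$ and $m=\lceil t+\sqrt{V_*}/4\rceil$. Then $m-t\le0.35\sqrt{V_*}\le z\sqrt{V_*}\le0.04V_*$, so $0<nv<t<m<n$. The function $y(n-y)/n$ is $1$-Lipschitz on $[0,n]$ and equals $V_*$ at $y=t$. On $[nv,m]$ it therefore lies between $V_*(1-hz)$ and $V_*(1+hz)$.

With $\omega=\sqrt{1.04+z^2}$, we obtain $\E(t-K)^2\le V_*\omega^2$ and
\[
\E D=\tfrac12\big(\E|t-K|+t-nv\big)\le\tfrac12\sqrt{V_*}\,(\omega+z).
\]
Since $t\ge V_*$ and $2\omega\le1+\omega^2$, the left side of \eqref{eq:crit} satisfies
\[
\Psi\le h\big(\omega^2+\tfrac12(\omega+z)\big)\le h\,\Xi(z),\qquad \Xi(z)=1.25z^2+0.5z+1.55 .
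\]
For the right side, note that
\[
2nH(m/n,v)=2\int_{nv}^m\frac{m-y}{y(n-y)/n}\,dy\le\frac{(z+0.35)^2}{1-hz}\le(z+0.38)^2 .
\]
The last step uses $(1-hz)^{-1/2}\le1+0.52hz$ and \eqref{eq:num}. With $x=z+0.38=L-1.39$, the two cited estimates give
\[
\P(K\ge m)\ge h\,\Upsilon(z),\qquad \Upsilon(z)=\sqrt{\frac2\pi}\,\frac{e^{1.39z+1.494}}{x+\sqrt{x^2+4}} .
\]
We have $\Upsilon(0.375)>2>\Xi(0.375)$. For $z\ge0.375$, we also have $\Upsilon'/\Upsilon=1.39-(x^2+4)^{-1/2}>0.92$. On the other hand, $0.92\,\Xi-\Xi'=1.15z^2-2.04z+0.926$ has negative discriminant, so $\Xi'/\Xi<0.92$. Hence $\Upsilon\ge\Xi$, and \eqref{eq:crit} holds.

Lemma~\ref{lem:crit} and \eqref{eq:num} now give
\[
nP^*\le t-z\sqrt{V_*}+\omega^2=s-\sqrt{V_*}\big(z-h(2.04+z^2)\big)\le s-(L-2)\sqrt{V_*}.
\]
Since $V_*\ge V\ge100$ and $n>N$, this proves \eqref{eq:explicit}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

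Fix $\lambda_0>0$ and assume $\lambda\ge\lambda_0$, so that $q$ is bounded away from $1$. We choose a small $\delta>0$, then a small $\eps\le\delta/100$, and then a large $s_0$, all in terms of $\lambda_0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $\lambda_0$ but not on $\delta$ or $\eps$. Throughout, $s\ge s_0$, $k=\lfloor s\rfloor$, and $\theta=s-k$.

We first collect facts about $\beta$. We then show that a nearly extremal distribution has two clusters, reduce $\cE$ to a binomial event with a random threshold, and bound the effect of that randomness.

\begin{lem}\label{lem:beta}
The function $\beta$ is nondecreasing, and its slope on $[i-1,i]$ is at most $1/(N-i)$ for $1\le i<N$. Moreover, $\beta(s)\ge q-(\sqrt{\ln V}+C)\sqrt V/N$.
\end{lem}

\begin{IEEEproof}
Each $F_p$ is nondecreasing, so $\beta$ is too. On $[i-1,i]$, $\beta$ is a maximum of linear functions and hence is convex. Let $p\in(0,1)$ attain $\beta(i)$. The left derivative of $\beta$ at $i$ is at most $pb_i(p)$. Since $\partial_pF_p(i)=-(N-i)b_i(p)/(1-p)$, stationarity gives
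\[
pb_i(p)=\frac{(1-p)F_p(i)}{N-i}\le\frac1{N-i}.
\]
For the last claim, put $a=\sqrt{V\ln V}$ and $p=(s-a)/N$. Then $Np(1-p)\le V+a$, and Bernstein's inequality \cite{BLM} gives $1-F_p(s)\le\exp(-a^2/(2V+3a))\le CV^{-1/2}$. Finally, $qV^{-1/2}\le C\sqrt V/N$.
\end{IEEEproof}

\begin{lem}\label{lem:stab}
If $\P(\cE)\ge(1-\eps^3/20)q$, then after an increasing affine change of the observations,
\begin{equation}\label{eq:stab}
\P(1\le X_0\le1+\eps)\ge(1-2\eps)q,\qquad \P(|X_0|>\eps)\le(1+2\eps)q .
\end{equation}
\end{lem}

\begin{IEEEproof}
Write $X_l=Q(U_l)$. We have $\E[t-\nu]=t-n\P(\cE)\le\eps^3s/10$, so $t-\nu\le\eps^3s/5$ with probability at least $1/2$. By Chebyshev's inequality, with probability greater than $1/2$ the number of $U_l$ in each of
\[
(0,\eps q],\quad(0,(1-\eps)q],\quad(0,(1+\eps)q],\quad[1-\eps q,1)
\]
is within $\eps s/4$ of its mean. Fix an outcome with both properties. Apply the affine map that Lemma~\ref{lem:count} associates with this outcome to the distribution.

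By \eqref{eq:deficit}, at most $\eps s/5$ entries of this outcome lie outside $[-\eps,\eps]\cup[1,1+\eps]$. Between $t-\eps s/5$ and $t$ entries are at least $1$. Comparison with the four counts gives, respectively,
\[
Q(\eps q)\le1+\eps,\quad Q((1-\eps)q)\ge1,\quad Q((1+\eps)q)\le\eps,\quad Q(1-\eps q)\ge-\eps .
\]
These inequalities imply \eqref{eq:stab}.
\end{IEEEproof}

For the next two lemmas, assume \eqref{eq:stab}. Call a value \emph{high} if it exceeds $1-\delta$, and \emph{low} otherwise. Let $p$ be the probability of a high value, so that $|p-q|\le2\eps q$. Write $b_i=b_i(p)$ and $f=pF_p$.

Let $A_0,A_1,\dots$ have the law of an observation conditioned to be high, and let $B_0,B_1,\dots$ have the law of one conditioned to be low. Let $K$ be binomial with parameters $N$ and $p$. We realize the samples as $A_1,\dots,A_K,B_1,\dots,B_{N-K}$ in random order. We take $X_0=A_0$ with probability $p$ and $X_0=B_0$ otherwise. All of these choices are independent.

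Let $\cG$ be the event that at least $(1-\delta/10)s$ of $X_0,\dots,X_N$ lie in $[1,1+\eps]$ and at most $(1+\delta/10)s$ lie outside $[-\eps,\eps]$. Chernoff's bound gives
\begin{equation}\label{eq:good}
\P(\cG^c)\le2e^{-c\delta^2s},
\end{equation}
and the same bound holds conditionally on the value of any one observation.

\begin{lem}\label{lem:zeta}
There are a constant $M\ge1$, depending only on $\lambda_0$ and not on $\delta$ or $\eps$, and a random variable $\zeta$ determined by the sequences $(A_l)$ and $(B_l)$, with the following properties.
\begin{enumerate}
\item[(i)] $\cE\cap\cG$ is contained in $\cS:=\{X_0\text{ is high and }K\le s+\zeta\}$.
\item[(ii)] $|\zeta|\le12\delta s$ and $\E\zeta\le M(\theta+\E\zeta^2)/s$.
\item[(iii)] If $\theta=0$ and $A_0=\dots=A_k$, then $\zeta=0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Put $C_1=2/\lambda_0^2$ and $R=\lceil s/C_1\rceil$. Let $\bar B$ be the mean of the first $R$ terms of $B_1,B_2,\dots$ that lie in $[-\eps,\eps]$. Define
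\[
a_l=\min(A_l,1+\delta),\qquad \eta_l=\frac{2(a_0-a_l)}{a_0-\bar B},\qquad \xi=\frac sk\sum_{l=1}^k\eta_l .
\]
Consider the averages of $\eta_l$ over blocks of consecutive positive indices that end at $k$ or start at $k+1$. Let $\Lambda$ be the supremum of their absolute values. Since $|\eta_l|\le5\delta$, we have $\Lambda\le5\delta$ and $|\xi+2\theta\Lambda|\le6\delta s$.

The function $\psi(x)=x-\Lambda|x|-2C_1x^2/s$ vanishes at $0$ and has slopes in $[1/2,3/2]$ on $|x|\le12\delta s$. Let $\zeta$ be the unique solution in this interval of
\begin{equation}\label{eq:zeta}
\psi(\zeta)=\xi+2\theta\Lambda .
\end{equation}
Property (iii) is immediate.

To prove (i), let $w_1,\dots,w_N$ be real weights, possibly negative, with $\sum_lw_l=1$ and $\sum_lw_l^2\le1/s$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weights}
\sum_lw_lX_l-\hat\mu=\sum_l\Big(w_l-\frac1N\Big)(X_l-\hat\mu)\le\Big(\frac1s-\frac1N\Big)^{1/2}\sqrt N\,\hat\sigma=\lambda\hat\sigma .
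\end{equation}
Suppose that $\cG$ holds, and put $j=K-s$ and $w=-j/2+C_1j^2/s$. Then $|w|\le|j|\le\delta s/9$. At least $(\lambda_0^2-\delta/10)s\ge R$ samples lie in $[-\eps,\eps]$, so the terms defining $\bar B$ are among the samples. Give each of them weight $w/R$, each high sample weight $1$, and all other samples weight $0$. Since
\[
(K+w)^2-s\Big(K+\frac{w^2}R\Big)=\frac{2C_1Kj^2}s+w^2\Big(1-\frac sR\Big)\ge C_1(j^2-w^2)\ge0,
\]
we may divide the weights by $K+w$ and apply \eqref{eq:weights}. Thus
\[
\hat\mu+\lambda\hat\sigma\ge T:=\frac{\sum_{l=1}^Ka_l+w\bar B}{K+w}.
\]
At most $\delta s/5$ high samples lie outside $[1,1+\eps]$, so
\[
|T-1|\le\frac{K\eps+\delta^2s/5+2|j|}{s-2|j|}<\delta .
\]
If $\cE$ also holds, then $X_0\ge T$. Hence $X_0$ is high and $a_0\ge T$. The last inequality is equivalent to $j\le\sum_{l=1}^K\eta_l+2C_1j^2/s$. By the definition of $\Lambda$,
\[
\sum_{l=1}^K\eta_l\le\xi+(|K-k|+\theta)\Lambda\le\xi+(|j|+2\theta)\Lambda .
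\]
It follows that $\psi(j)\le\psi(\zeta)$, and so $j\le\zeta$.

It remains to bound $\E\zeta$. Interchanging $a_0$ and $a_1$ shows that
\[
\E\xi=s\,\E\left[(a_0-a_1)\Big(\frac1{a_0-\bar B}-\frac1{a_1-\bar B}\Big)\right]\le0 .
\]
Let $\sigma_a$ be the standard deviation of $a_0$. Running averages of the centered variables $a_l-\E a_0$ form a reversed martingale. By Doob's inequality, the supremum of their absolute values has $L^2$ norm at most $2\sigma_a$. Apply this to the two families of blocks and use $2/(a_0-\bar B)\le3$ to obtain $\|\Lambda\|_2\le15\sigma_a$.

Also, $|\xi|\ge s|a_0-k^{-1}\sum_{l=1}^ka_l|$, so $\|\xi\|_2\ge s\sigma_a$. By \eqref{eq:zeta}, $|\xi|\le\frac32|\zeta|+2\Lambda$. These three bounds give $\|\Lambda\|_2\le45\|\zeta\|_2/s$ for $s\ge60$. Taking expectations in \eqref{eq:zeta} now yields
\[
\E\zeta\le(2\theta+\|\zeta\|_2)\|\Lambda\|_2+\frac{2C_1\E\zeta^2}s\le\frac{(90+2C_1)(\theta+\E\zeta^2)}s .
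\]
This proves (ii) with $M=90+2C_1$.
\end{IEEEproof}

\begin{lem}\label{lem:line}
There is $\gamma\ge0$ such that
\begin{equation}\label{eq:line}
\E f(s+\zeta)\le\beta(s)+\frac{C\theta}{Ns}-\frac\gamma s\,\E\zeta^2 .
\end{equation}
If $\theta=0$, we may take $\gamma\ge\min(1/N,\,pb_k/2)$.
\end{lem}

\begin{IEEEproof}
Let $I=[s-12\delta s,s+12\delta s]$. Let $\varphi$ equal $(y-s)-2M(y-s)^2/s$ at integers $y$ and be linear between them. Its slopes on $I$ lie in $[1/2,3/2]$, and consecutive slopes differ by $4M/s$. Since $\varphi(s)=-2M\theta(1-\theta)/s$, there is $s^*\in[s,s+6M\theta/s]$ with $\varphi(s^*)=M\theta/s$. The function $\varphi$ lies below the quadratic that it interpolates, so Lemma~\ref{lem:zeta}(ii) gives
\begin{equation}\label{eq:phi}
\E\varphi(s+\zeta)\le\varphi(s^*)-M\,\E\zeta^2/s .
\end{equation}

For $y\in I\setminus\{s^*\}$, put
\[
\Delta(y)=\frac{f(y)-\beta(s^*)}{\varphi(y)-\varphi(s^*)} .
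\]
We claim that $\Delta(y')\le\Delta(y)$ whenever $y<s^*<y'$. Since $f\le\beta$, Lemma~\ref{lem:beta} gives $\Delta(y')\le C/N$ and $\Delta(y)\ge0$. Let $i_0$ be the least integer with $F_p(i_0)\ge3/4$.

If $y<i_0-1$, then $\beta(s^*)-f(y)\ge\beta(s)-3p/4\ge q/8$ by Lemma~\ref{lem:beta}. Also $\varphi(s^*)-\varphi(y)\le36\delta s$. Thus $\Delta(y)\ge1/(288\delta N)$, which exceeds both $\Delta(y')$ and $1/N$ for small $\delta$.

Suppose instead that $y\ge i_0-1$. The Berry--Esseen theorem gives $i_0\ge Np+c\sqrt s$. Hence $b_{i+1}/b_i\le Np/i\le1-c/\sqrt s$ for $i\ge i_0$. The slope of $f$ on $[i-1,i]$ is $pb_i$, while consecutive slopes of $\varphi$ have ratio at least $1-8M/s$. For large $s$, it follows that $f$ is a concave function of $\varphi$ on $I\cap[i_0-1,\infty)$. Since $f(s^*)\le\beta(s^*)$,
\[
\Delta(y')\le\frac{f(y')-f(s^*)}{\varphi(y')-\varphi(s^*)}\le\frac{f(s^*)-f(y)}{\varphi(s^*)-\varphi(y)}\le\Delta(y).
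\]
When $\theta=0$, we have $s^*=k$, and the same concavity gives $\Delta(y)\ge pb_k/2$.

This proves the claim. With $\gamma=\inf_{y\in I,\,y<s^*}\Delta(y)$, we get
\[
f(y)\le\beta(s^*)+\gamma(\varphi(y)-\varphi(s^*)),\qquad y\in I .
\]
Set $y=s+\zeta$, take expectations, and use \eqref{eq:phi}. Finally, $\beta(s^*)\le\beta(s)+C\theta/(Ns)$ by Lemma~\ref{lem:beta}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound in (b).} If the hypothesis of Lemma~\ref{lem:stab} fails, then $\P(\cE)<\beta(s)$ by Lemma~\ref{lem:beta}. The event $\cE$ is invariant under increasing affine maps, so here and in (a) we may assume \eqref{eq:stab}. By independence,
\[
\P(\cS)=p\,\E F_p(\lfloor s+\zeta\rfloor)\le\E f(s+\zeta).
\]
By \eqref{eq:sym} and \eqref{eq:good}, $\P(\cE\setminus\cG)\le4qe^{-c\delta^2s}\le1/(Ns)$. Lemmas~\ref{lem:zeta} and~\ref{lem:line} now give the upper bound in \eqref{eq:sharp}.

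\emph{Part (a).} Let $s=k$. Let $x_A$ and $x_B$ be atoms of largest mass of $A_0$ and $B_0$. If either law has no atom, take any high or low value, respectively. Call a value \emph{stray} if it is neither $x_A$ nor $x_B$. Put
\[
\pi_A=\P(A_0\ne x_A),\qquad \pi_B=\P(B_0\ne x_B),\qquad \varpi=\min(1,k\pi_A+N\pi_B).
\]
If $\varpi=0$, the distribution has two points and $\P(\cE)=pF_p(k)$. It therefore suffices to show that $\varpi>0$ implies $\P(\cE)<\beta(k)$.

Suppose that $\cE$ holds and no observation is stray. Then $X_0=x_A$ and $K\le k$. If none of the unused variables $A_{K+1},\dots,A_k$ is stray either, then $\zeta=0$ and $\cS$ holds. Thus, on $\cE\setminus\cS$, the event $\cG$ fails and either an observation or one of these unused variables is stray.

The conditional form of \eqref{eq:good} and a union bound show that $\cG$ fails with a stray observation with probability at most $C\varpi e^{-c\delta^2s}$. Given the observations, the unused variables contain a stray value with probability at most $\varpi$. Applying \eqref{eq:sym} in each case gives
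\begin{equation}\label{eq:err}
\P(\cE\setminus\cS)\le Cq\varpi e^{-c\delta^2s}.
\end{equation}

Next, let $\cN$ be the event that $A_0\le\min(A_1,\dots,A_k)$ and that $A_0,\dots,A_k,B_1,\dots,B_{N-k}$ take at least three distinct values. By symmetry in $A_0,\dots,A_k$,
\[
\P(\cN)\ge\frac{1-(1-\pi_A)^k(1-\pi_B)^{N-k-1}}{k+1}\ge\frac{c\varpi}s .
\]
If $X_0$ is high, $K=k$, and $\cN$ holds, then $\cE$ fails. Indeed, only $N-k=r$ of the differences $X_0-X_l$ are positive. By the equality case of the Cauchy--Schwarz inequality, \eqref{eq:selfnorm} would force these differences to be equal and the others to vanish. The observations would then take only two values.

Put $\chi(x)=\min(1,(1+x)_+)$. Then $f(y)=p\sum_ib_i\chi(y-i)$ and $\chi(x)\ge\mathbf 1_{\{x\ge0\}}$. Conditioning on $K$, and removing $\cN$ from the term $K=k$, gives
\[
\P(\cE\cap\cS)\le\E f(k+\zeta)-pb_k\E[\chi(\zeta)\mathbf 1_{\cN}].
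\]
We have $\chi(x)+x^2\ge3/4$ for all real $x$. Lemma~\ref{lem:line} and $1/N=q/s$ therefore yield
\begin{equation}\label{eq:slack}
\P(\cE\cap\cS)\le\beta(k)-\tfrac34\min(\gamma/s,\,pb_k)\,\P(\cN)\le\beta(k)-cq\varpi b_ks^{-3}.
\end{equation}
Stirling's formula and $H(q,p)\le(q-p)^2/(p(1-p))$ give
\[
b_k=b_k(q)e^{-NH(q,p)}\ge cs^{-1/2}e^{-C\eps^2s}.
\]
For $\eps$ small compared with $\delta$, $s$ large, and $\varpi>0$, the term subtracted in \eqref{eq:slack} is strictly larger than the bound in \eqref{eq:err}. This proves (a).

\emph{Lower bound in (b).} Put $s'=s-\sqrt{\ln s/s}$, and now let $p$ attain $\beta(s')$. Let $Z$ take values in $\{\lfloor s'\rfloor,\lfloor s'\rfloor+1\}$ and have mean $s'$. Let each observation be $\sqrt Z$ with probability $p$ and $0$ otherwise. Realize the nonzero samples as $\sqrt{Z_1},\dots,\sqrt{Z_K}$, where $K$ is binomial with parameters $N$ and $p$, and $Z_0,Z_1,\dots$ are independent copies of $Z$. Suppose that
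\[
X_0=\sqrt{Z_0},\qquad K\le Z_0,\qquad Z_1+\dots+Z_{Z_0}<sZ_0 .
\]
Then the Cauchy--Schwarz inequality gives
\[
\hat\mu+\lambda\hat\sigma\le\sqrt{(1+\lambda^2)(\hat\mu^2+\hat\sigma^2)}=\Big(\frac1s\sum_{l=1}^KZ_l\Big)^{1/2}<X_0 .
\]
Given $Z_0$, Hoeffding's inequality \cite{BLM} shows that the third condition fails with probability at most $e^{-2Z_0(\ln s)/s}\le s^{-3/2}$. Since $\E F_p(Z_0)=F_p(s')$,
\[
\P(X_0>\hat\mu+\lambda\hat\sigma)\ge\beta(s')(1-s^{-3/2}).
\]
In particular, $\beta(s')\le Cq$ by \eqref{eq:exch}, so $\beta(s')s^{-3/2}\le C/(N\sqrt s)$. Lemma~\ref{lem:beta} gives $\beta(s')\ge\beta(s)-C(s-s')/N$. The lower bound in \eqref{eq:sharp} follows.

The event $X_0>\hat\mu+\lambda\hat\sigma$ is open. Adding independent uniform noise of vanishing width and applying Fatou's lemma gives the same lower bound for the supremum over continuous distributions.

\emph{Part (c).} For large $s_0$ we have $V\ge100$, so Theorem~\ref{thm:explicit} gives the upper bound. The lower bound follows from (b) and Lemma~\ref{lem:beta}.
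\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{CC}
G.~Calafiore and M.~Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, pp.~742--753, 2006.

\bibitem{PO}
S.~Priore and M.~Oishi, ``Chance constrained stochastic optimal control based on sample statistics with almost surely probabilistic guarantees,'' arXiv:2303.16981, 2023.

\bibitem{SYM}
J.~G. Saw, M.~C.~K. Yang, and T.~C. Mo, ``Chebyshev inequality with estimated mean and variance,'' \emph{Amer. Statist.}, vol.~38, no.~2, pp.~130--132, 1984.

\bibitem{SVG}
B.~Stellato, B.~P.~G. Van~Parys, and P.~J. Goulart, ``Multivariate Chebyshev inequality with estimated mean and variance,'' \emph{Amer. Statist.}, vol.~71, no.~2, pp.~123--127, 2017.

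\bibitem{TB}
M.~C.~M. Troffaes and T.~Basu, ``A Cantelli-type inequality for constructing non-parametric p-boxes based on exchangeability,'' in \emph{Proc. ISIPTA}, PMLR vol.~103, pp.~386--393, 2019.

\bibitem{BF}
P.~C. Bellec and T.~Fritz, ``On maximizing the probability of a linear inequality between iid random variables,'' arXiv:2412.15179, 2024.

\bibitem{ZB}
A.~Zaytsev and P.~C. Bellec, ``Flag algebras and the exact largest probability of a linear inequality between iid random variables,'' arXiv:2611.29223, 2026.

\bibitem{Vovk}
V.~Vovk, ``Inductive randomness predictors: beyond conformal,'' arXiv:2503.02803, 2025.

\bibitem{ZS}
A.~M. Zubkov and A.~A. Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law,'' \emph{Theory Probab. Appl.}, vol.~57, no.~3, pp.~539--544, 2013. See also arXiv:1207.3838.

\bibitem{Birn}
Z.~W. Birnbaum, ``An inequality for Mill's ratio,'' \emph{Ann. Math. Statist.}, vol.~13, no.~2, pp.~245--246, 1942.

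\end{thebibliography}

\end{document}
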